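# A SHORT PROOF OF THE HALL–MAMMEN THEOREM ON MOMENTS OF EXCHANGEABLY WEIGHTED MEANS

Claude

*Autonomous unpublished manuscript*

Hall and Mammen (1994) compared the $k$th moments of a resampled mean, and of a Taylor approximant to its Studentized form, under exchangeable and under independent resampling weights. They assumed moment bounds on data and weights, and approximate factorization of the mixed moments of the weights. We derive all their comparisons from one elementary lemma, proved by a single inversion over set partitions. The results for the mean are obtained exactly as published. For the Studentized mean we make explicit three side conditions, and show that the published statement is false without them. Factorization is required at the degrees from $k$ to $3k$, not only at $3k$. The sample variance must stay away from zero for $k\le2$ and for the stochastic Taylor expansion. That expansion also requires bounded fourth sample moments.

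*AMS subject classifications.* Primary 62G09; secondary 60G09.

*Key words and phrases.* Bootstrap, exchangeability, Möbius inversion, moment, set partition, Studentized mean.

## 1. Introduction.

Many resampling methods attach a random weight to each observation. The weights are multinomial in Efron's (1979) bootstrap, Dirichlet in Rubin's (1981) Bayesian bootstrap, and independent in the wild bootstrap [Wu (1986), Liu (1988)]. Mason and Newton (1992) and Praestgaard and Wellner (1993) gave conditions for consistency with general exchangeable weights. Hall and Mammen (1994) found which weights reproduce the cumulants of the mean and the Studentized mean to second order. For further work on weighted bootstraps see Barbe and Bertail (1995). Owen (2025) applies the Hall–Mammen criterion to bootstrap-$t$ intervals.

That criterion rests on Hall and Mammen's main result, their Theorem 2.1, which measures the change in moments when exchangeable weights are replaced by independent weights with the same marginal law. Their proof, the only one of which we are aware, expands each moment into sums over distinct indices. Such sums do not factorize. Their sizes have to be estimated according to the number of unrepeated indices, and the surviving cases evaluated one by one. The sharp remainder for even moments, the mixed moments arising from Studentization, and the second half of the theorem each need a further argument, and these arguments are only indicated.

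We give a complete proof in which sums over distinct indices never occur. We write the difference between the two arrays of mixed moments as a linear combination of indicators that certain indices are equal. Each indicator turns the sum over indices into a product of ordinary power sums of the data. Since the data are centred, every product containing a first power vanishes exactly. A parity count bounds all the other products except those coming from pairings, and the pairings give the leading term. The resulting lemma covers odd and even moments, the Studentized statistic, and both sets of hypotheses.

The inversion we use is classical. It relates symmetric means to the polykays of Tukey (1956), and was expressed as Möbius inversion on the partition lattice by Speed (1983, 1986); see also McCullagh (1987). Lehner (2004) uses it to define cumulants of exchangeable systems, and Schäfer (2024) to study the iterated bootstrap. Our contribution is to apply it to the difference of the two moment arrays, and to reduce the whole theorem to the bound that follows. No result from these works is assumed.

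The Studentized part of the theorem cannot be proved literally as printed. It needs a range of degrees in the factorization conditions, and in some cases a nondegenerate variance and a fourth moment. We state these requirements in the theorem and justify each by a counterexample. The conclusions and their rates are unchanged.

## 2. Methods and theory.

### 2.1. *Summary.*

Section 2.2 sets out the notation and conditions, which are those of Hall and Mammen. Section 2.3 states the theorem, and Section 2.4 gives the examples that explain its side conditions. The whole proof of the theorem is in Section 3.1. The examples are checked in Section 3.2 and play no part in that proof.

### 2.2. *Notation and conditions.*

For each $n$, let $v_1,\dots,v_n$ be real constants and let $N_1,\dots,N_n$ be exchangeable real random variables with mean 1. Both may depend on $n$. In the bootstrap the $v_i$ are the data, on which we condition. Put

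$$
\xi_i=N_i-1,\quad \nu_j=E(\xi_1^j),\quad \bar v_j=n^{-1}\sum_i v_i^j,\quad w_i=v_i-\bar v_1,\quad t^2=n^{-1}\sum_i w_i^2,
$$

$$
S_1=n^{-1}\sum_i\xi_iw_i,\qquad S_2=n^{-1}\sum_i\xi_i(v_i^2-\bar v_2),\qquad \tau^2=t^2+S_2-2\bar v_1S_1-S_1^2 .
$$

The Studentized statistic is $T=t\tau^{-1}S_1$, defined arbitrarily when $\tau^2\le0$. For $t>0$ its Taylor approximant is

$$
T_1=S_1\{1-\tfrac12t^{-2}(S_2-2\bar v_1S_1)+\tfrac12t^{-2}S_1^2+\tfrac38t^{-4}(S_2-2\bar v_1S_1)^2\}.
$$

Replacing the $N_i$ by independent copies of $N_1$ turns $S_1$ and $T_1$ into $S_{01}$ and $T_{01}$. For a fixed integer $k\geq1$ we study

$$
\Gamma_S=E\{(n^{1/2}S_1)^k\}-E\{(n^{1/2}S_{01})^k\},\qquad
\Gamma_T=E\{(n^{1/2}T_1)^k\}-E\{(n^{1/2}T_{01})^k\}.
$$

The leading term involves

$$
\alpha_{l,1}=n\{E(\xi_1^2\cdots\xi_l^2)-\nu_2^l\},\qquad
\alpha_{l,2}=nE(\xi_1^2\cdots\xi_{l-1}^2\,\xi_l\,\xi_{l+1}).
$$

The conditions are

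$$
\text{(A: }m)\qquad \sup_n\, n^{-1}\sum_i|v_i|^m<\infty,
$$

$$
\text{(B: }m)\qquad \sup_n\, E|N_1|^m<\infty,
$$

$$
\text{(C: }m)\qquad E(\xi_1^{s_1}\cdots\xi_r^{s_r}\xi_{r+1}\cdots\xi_{r+j})=
\begin{cases}O(n^{-1}),&j=1,2,\\ O(n^{-2}),&j\ge3,\end{cases}
$$

$$
\text{(D: }m)\qquad E(\xi_1^{s_1}\cdots\xi_r^{s_r})-\nu_{s_1}\cdots\nu_{s_r}=O(n^{-1}).
$$

The last two are required for all products of total degree $m$ in which every $s_i\ge2$, with $r=0$ allowed in (C: $m$). Conditions (C′: $m$) and (D′: $m$) are obtained by changing $O(n^{-1})$ to $o(n^{-1/2})$ and $O(n^{-2})$ to $o(n^{-3/2})$.

### 2.3. *Comparison of moments.*

**THEOREM 2.1.** *Let $k\ge1$. Put $d=3$ if $k$ is odd and $d=4$ if $k$ is even.*

(i)(a) *Under* (A: $k$)–(D: $k$),

$$
\Gamma_S=\begin{cases}
n^{-1}t^{2l}\dfrac{(2l)!}{l!\,2^l}(\alpha_{l,1}-l\alpha_{l,2})+O(n^{-2}),&k=2l,\\[2mm]
O(n^{-3/2}),&k\text{ odd}.
\end{cases}
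$$

(b) *Assume $t>0$,* (A: $3k$), (B: $3k$), *and* (C: $m$), (D: $m$) *for $k\le m\le3k$. If $k\le2$, assume also that $\liminf t>0$. Then*

$$
\Gamma_T=\Gamma_S+O(n^{-d/2}).\tag{2.1}
$$

(ii)(a) *Under* (A: $k$), (B: $k$), (C′: $k$) *and* (D′: $k$), *we have $\Gamma_S=o(n^{-1/2})$.*

(b) *Assume $t>0$,* (A: $3k$), (B: $3k$), *and* (C′: $m$), (D′: $m$) *for $k\le m\le3k$. Then $\Gamma_T=o(n^{-1/2})$.*

(iii) *Under* (A: 4), (B: 2) *and $\liminf t>0$,*

$$
n^{1/2}T=n^{1/2}T_1+O_p(n^{-3/2}).\tag{2.2}
$$

Hall and Mammen include (2.2) in both parts (b). We separate it because it does not involve $k$. Its moment conditions follow from (A: $3k$) and (B: $3k$) whenever $k\ge2$.

The proof gives slightly more than is stated. In part (i), condition (A: $d$) may replace (A: $k$) and (A: $3k$), however large $k$ is. In part (ii), condition (A: 2) suffices. Exchangeability is used only through the permutation invariance of mixed moments.

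### 2.4. *The side conditions.*

The printed parts (b) name the factorization conditions only at degree $3k$, although the original proof uses lower degrees as well. They put no lower bound on $t$, and for $k=1$ they assert (2.2) under (A: 3). The following examples show why we have amended these three points. In them $\eta_0,\eta_1,\dots$ are independent symmetric random signs.

**EXAMPLE 1 (Degree $3k$ alone).** For odd $k$, take $\xi_i=\eta_0$ for all $i$, and let $v_i$ be the indicator that 3 divides $i$. For even $k$, take $n$ even, $v_i=(-1)^i$ and $\xi_i=n^{-1/(3k)}J\eta_i$, where $J$ is independent of the signs and uniform on $\{0,1\}$. Then (A: $3k$)–(D: $3k$) hold and $\liminf t>0$. Yet (2.1) fails for every $k$, and the conclusion of (ii)(b) fails for every $k\ne2$.

**EXAMPLE 2 (Vanishing variance).** Take $v_1=n^{1/(3k)}$, $v_i=0$ for $i\ge2$, and $\xi_i=\frac12(\eta_i+n^{-1/2}\eta_0)$. Then (A: $3k$) holds, and (B: $m$)–(D: $m$) hold for all $m$. Yet (2.2) fails for every $k$, and (2.1) fails for $k=1,2$.

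**EXAMPLE 3 (No fourth moment).** Take $v_1=n^{1/3}$, $v_i=(-1)^i$ for $i\ge2$, and $\xi_i=\eta_i$. The weights are independent, (A: 3) holds and $t\to1$. Yet $n^{1/2}(T-T_1)$ has exact order $n^{-1}$.

## 3. Proofs.

### 3.1. *Proof of Theorem* 2.1.

If $t=0$ then $S_1=S_{01}=0$, so we may suppose $t>0$. Put

$$
a_i=\frac{w_i}{t\,n^{1/2}},\qquad b_i=a_i^2-n^{-1},\qquad Y=\sum_i a_i\xi_i,\qquad Z=\sum_i b_i\xi_i .
$$

Then $\sum a_i=\sum b_i=0$ and $\sum a_i^2=1$. Since $v_i^2-\bar v_2-2\bar v_1w_i=w_i^2-t^2$, we have $S_2-2\bar v_1S_1=t^2Z$. Hence

$$
n^{1/2}S_1=tY,\qquad \tau^2=t^2(1+Z-n^{-1}Y^2),\qquad
n^{1/2}T_1=tY\bigl(1-\tfrac12Z+\tfrac12n^{-1}Y^2+\tfrac38Z^2\bigr).\tag{3.1}
$$

Let $Y_0,Z_0$ be the versions of $Y,Z$ with independent weights, and set

$$
\Delta_{p,q}=E(Y^pZ^q)-E(Y_0^pZ_0^q).
$$

To measure the data, put $u_i=\max(|a_i|,n^{-1/2})$ and $\lambda_s=\sum_i u_i^s$. Then $|a_i|\le u_i\le1$, $|b_i|\le u_i^2$, and

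$$
2\ge\lambda_2\ge\lambda_3\ge\cdots,\qquad \lambda_4\ge n^{-1},\qquad \lambda_3^2\le\lambda_2\lambda_4\le2\lambda_4,\tag{3.2}
$$

where the last bound uses the Cauchy–Schwarz inequality.

To measure the dependence of the weights, let $\pi$ be a partition of $\{1,\dots,m\}$ with block sizes $s_1,\dots,s_r$, and put

$$
\delta(\pi)=E(\xi_1^{s_1}\cdots\xi_r^{s_r})-\nu_{s_1}\cdots\nu_{s_r},\qquad \varepsilon_m=\max_\pi|\delta(\pi)|.
$$

When $m=2l$, write $\delta_j$ for the value of $\delta$ at a partition into $l-j$ pairs and $2j$ singletons. Below, $C$ denotes a constant depending only on $m$ or $k$.

**LEMMA 3.1.** *Let $p\ge1$, $q\ge0$, $m=p+q\le n$ and $E|N_1|^m<\infty$. Put $d=3$ for odd $p$ and $d=4$ for even $p$. Then*

$$
|\Delta_{p,q}-M_{p,q}|\le C\varepsilon_m\lambda_d,
$$

*where*

$$
M_{2l,0}=\frac{(2l)!}{l!\,2^l}\sum_{j=0}^l(-1)^j\binom lj\delta_j
$$

*and $M_{p,q}=0$ in all other cases. Moreover, $\Delta_{2,0}=M_{2,0}$.*

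PROOF. Let $x_r(i)=a_i$ for $r\le p$, and $x_r(i)=b_i$ for $p<r\le m$. For $\mathbf i\in\{1,\dots,n\}^m$, let $\pi(\mathbf i)$ be the partition in which $r$ and $s$ share a block exactly when $i_r=i_s$. Multiplying out and using exchangeability gives

$$
\Delta_{p,q}=\sum_{\mathbf i}\delta\{\pi(\mathbf i)\}\prod_{r=1}^m x_r(i_r).
$$

Write $\sigma\le\pi$ if $\sigma$ refines $\pi$. Define numbers $c(\sigma)$ recursively, starting from the finest partition, by

$$
\delta(\pi)=\sum_{\sigma\le\pi}c(\sigma).\tag{3.3}
$$

Each $c(\sigma)$ is a fixed linear combination of values of $\delta$, so $|c(\sigma)|\le C\varepsilon_m$. Now $\sigma\le\pi(\mathbf i)$ just means that $\mathbf i$ is constant on each block of $\sigma$. Substituting (3.3) and interchanging the sums therefore yields

$$
\Delta_{p,q}=\sum_\sigma c(\sigma)\prod_{B\in\sigma}P_B,\qquad P_B=\sum_{i=1}^n\prod_{r\in B}x_r(i).\tag{3.4}
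$$

If $B$ is a singleton then $P_B=0$, so only partitions without singletons contribute. Give a block *degree* $s=g+2h$ if it contributes $g$ factors $a_i$ and $h$ factors $b_i$. Then $s\ge2$ and $|P_B|\le\lambda_s\le2$. The degrees of the blocks of $\sigma$ add up to $p+2q$.

Suppose some degree exceeds 2. If $p$ is even, parity forces either a degree of at least 4 or two degrees equal to 3. So for either parity of $p$, (3.2) gives $|\prod_BP_B|\le2^m\lambda_d$. These partitions contribute at most $C\varepsilon_m\lambda_d$ in absolute value, and there are none when $(p,q)=(2,0)$.

Suppose instead that every degree is 2. As there are no singletons, this means that $q=0$, $p=2l$ and $\sigma$ is one of the $(2l)!/(l!\,2^l)$ pairings. Each $P_B$ then equals $\sum a_i^2=1$. The refinements of a pairing arise by splitting a subset of its $l$ pairs, so inclusion–exclusion in (3.3) gives $c(\sigma)=\sum_j(-1)^j\binom lj\delta_j$. The pairings thus contribute $M_{2l,0}$. $\square$

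PROOF OF THEOREM 2.1. When $k=1$ we have $\Gamma_S=0$, which settles both parts (a). In every other case (A: 2) holds, so $t=O(1)$.

Because $\nu_1=0$, each $\delta(\pi)$ is the left side of (C: $m$) if $\pi$ has a singleton, and the left side of (D: $m$) if it has none. Thus $\varepsilon_m=O(n^{-1})$ under these conditions, and $\varepsilon_m=o(n^{-1/2})$ under their primed versions. Also, under (A: $d$),

$$
t^k\lambda_d\le t^{k-d}\,n^{-d/2}\sum_i(|w_i|^d+t^d)=O(n^{1-d/2})\qquad\text{if } k\ge3\text{ or }\liminf t>0,\tag{3.5}
$$

since $k\ge3$ implies $k\ge d$.

*The mean.* By (3.1), $\Gamma_S=t^k\Delta_{k,0}$. In case (i)(a), the lemma and (3.5) give $\Gamma_S=t^kM_{k,0}+O(n^{-d/2})$, with no remainder when $k=2$. For odd $k$ we have $M_{k,0}=0$. For $k=2l$ we have $\delta_0=n^{-1}\alpha_{l,1}$ and $\delta_1=n^{-1}\alpha_{l,2}$, while $\delta_j=O(n^{-2})$ for $j\ge2$ by (C: $k$). This proves (i)(a). The lemma also gives $|\Gamma_S|\le Ct^k\varepsilon_k$, which proves (ii)(a).

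*The Studentized mean.* By (3.1), $(n^{1/2}T_1)^k-(n^{1/2}S_1)^k$ is $t^k$ times a fixed linear combination of the monomials

$$
n^{-h}Y^{k+2h}Z^q,\qquad h+q\ge1,\quad 2h+q\le2k .
$$

The same identity holds with independent weights. Apply the lemma to each monomial, noting that $k+2h$ has the parity of $k$, and put $\varepsilon=\max_{k\le m\le3k}\varepsilon_m$. A term $M_{k+2h,q}$ can be nonzero only if $q=0$. In that case $h\ge1$, and $n^{-h}|M_{k+2h,0}|\le C\varepsilon n^{-1}\le C\varepsilon\lambda_d$ by (3.2). Hence

$$
|\Gamma_T-\Gamma_S|\le C\varepsilon\,t^k\lambda_d.\tag{3.6}
$$

With (3.5), this proves (i)(b). With $\lambda_d\le2$ and (ii)(a), it proves (ii)(b).

*The Taylor expansion.* Whenever $\sum x_i=0$,

$$
E\Bigl(\sum_i x_i\xi_i\Bigr)^2=\{\nu_2-E(\xi_1\xi_2)\}\sum_i x_i^2\le2\nu_2\sum_i x_i^2 .
$$

Under the conditions of (iii), (3.5) gives $\sum b_i^2\le\lambda_4=O(n^{-1})$. So $Y=O_p(1)$ and $Z=O_p(n^{-1/2})$. Therefore $\tau^2>0$ with probability tending to 1, and

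$$
(1+Z-n^{-1}Y^2)^{-1/2}=1-\tfrac12Z+\tfrac12n^{-1}Y^2+\tfrac38Z^2+O_p(n^{-3/2}).
$$

Multiplying by $tY$ gives (2.2). $\square$

### 3.2. *Verification of the examples.*

We write $\asymp$ for equality of exact order.

EXAMPLE 1. Let $k$ be odd. The left sides of (C: $3k$) and (D: $3k$) vanish by symmetry, as does $\Gamma_S$, and $Y=Z=0$. The pair $(Y_0,n^{1/2}Z_0)$ converges, with all moments, to a centred Gaussian pair with covariance $\lim n^{1/2}\sum a_i^3=2^{-1/2}$. Hence

$$
\Gamma_T=\tfrac12kt^kE(Y_0^kZ_0)+O(n^{-1})\asymp n^{-1/2}.
$$

Let $k$ be even, and put $\rho=n^{-1/(3k)}$. Here $t=1$, $Z=Z_0=0$ and $\lambda_4=n^{-1}$. The left side of (C: $m$) is zero and $\varepsilon_m\le\rho^m$, so (C: $3k$) and (D: $3k$) hold. For even $m\ge4$ we have $\delta_0=\rho^m(2^{-1}-2^{-m/2})$ and $\delta_j=0$ for $j\geq1$, so the lemma gives $\Delta_{m,0}\asymp\rho^m$. Thus

$$
\Gamma_T-\Gamma_S=\tfrac12kn^{-1}\Delta_{k+2,0}+O(n^{-2})\asymp n^{-1}\rho^{k+2}\ge n^{-5/3}.
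$$

For $k\ge4$ it follows also that $\Gamma_T\asymp\rho^k=n^{-1/3}$.

In the one remaining case, $k=2$ in (ii)(b), degree 6 alone does suffice. Condition (A: 6) gives $t^2\lambda_4\le2t^2\max u_i^2=O(n^{-2/3})$, and (B: 6) gives $\varepsilon=O(1)$. So $\Gamma_T-\Gamma_S=o(n^{-1/2})$ by (3.6). With $\bar\xi=n^{-1}\sum\xi_i$, multiplying out and using (B: 6) and (C′: 6) gives $E(\bar\xi^6)=o(n^{-3/2})$. Hence $E(\bar\xi^2)=o(n^{-1/2})$, and

$$
\Gamma_S=-t^2E(\xi_1\xi_2)=-t^2E(\bar\xi^2)+O(n^{-1})=o(n^{-1/2}).
$$

EXAMPLE 2. Condition on $x=n^{-1/2}\eta_0$. A mixed moment with $j$ first powers is the mean of $x^j$ times a fixed polynomial in $x$. Odd powers of $x$ have mean zero, and (C: $m$) and (D: $m$) follow.

Here $t\sim n^{1/(3k)-1/2}$. The $a_i$ take only the two values $a_1$ and $a_2$, with $a_1a_2=-n^{-1}$. Therefore $Z=\theta Y$ and $Z_0=\theta Y_0$, where $\theta=a_1+a_2\to1$. Also $Y=\frac12\sum a_i\eta_i\to\frac12\eta_1$ in every $L^r$. The function $(1+y)^{-1/2}-1+\frac12y-\frac38y^2$ is nonzero at $y=\pm\frac12$. So (3.1) shows that $n^{1/2}(T-T_1)$ has exact order $t$, and (2.2) fails.

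Next, $Y_0$ is distributed as $Y+n^{-1/2}Y'$, where $Y'$ is an independent copy of $Y$. It follows that $\Delta_{p,q}=0$ for odd $p+q$, and that $\Delta_{p,q}$ is negative and of exact order $n^{-1}$ for even $p+q$. Thus

$$
\Gamma_T-\Gamma_S=\begin{cases}
-\frac12t\,\Delta_{1,1}\asymp n^{-7/6},&k=1,\\[1mm]
t^2\{\Delta_{2,2}+\frac9{64}\Delta_{2,4}+O(n^{-2})\}\asymp n^{-5/3},&k=2.
\end{cases}
$$

EXAMPLE 3. Here $b_1\sim n^{-1/3}$ and $\sum_{i\ge2}b_i^2=O(n^{-1})$, so $n^{1/3}Z=\eta_1+o_p(1)$. Since $\max|a_i|\to0$, $Y$ is asymptotically standard normal. Taking one more term in the Taylor series gives

$$
n^{3/2}(T-T_1)=-\tfrac5{16}\eta_1Y+o_p(1).\qquad\square
$$
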